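# Identification of Joint Probabilities of Potential Outcomes under Homogeneous Covariate Association, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Shingaki and Kuroki (2021) identify the joint distribution of two binary potential outcomes by assuming that, given the potential outcome type $U$, a covariate $Z$ is independent of the exposure, or of the exposure and a second covariate. This paper determines how far that assumption can be weakened among hierarchical log-linear models for strictly positive categorical distributions, with $U$ treated as one variable. Independence can be replaced by *homogeneous association*: the odds ratios involved may be arbitrary, provided that they are the same in every type.

For a binary exposure and outcome, almost every such distribution is identifiable (i) from one covariate with four categories and the covariate-specific causal risks, or (ii) from two covariates with five categories each and no causal risks. Three categories fail on an open set in (i), and four categories each fail almost everywhere in (ii). With more categories, result (ii) extends to all finite exposures and outcomes.

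These results cannot be extended within the class. With one covariate, an unrestricted interaction between $Z$ and a single known nonconstant score of $U$ destroys identification almost everywhere. With two sufficiently rich covariates, a hierarchical log-linear extension of the independence model is identifiable almost everywhere if and only if it satisfies homogeneous association. The proofs are in the supplemental material that follows the references.

## 1 Introduction

### 1.1 Practical Background

The proportion of subjects who would fall ill if exposed and stay healthy otherwise is the probability of necessity and sufficiency (PNS). Like the probabilities of necessity (PN) and of sufficiency (PS), it depends on two potential outcomes that are never seen together. Without further assumptions, experimental and observational data generally give only bounds [15].

Shingaki and Kuroki [11] obtained point identification from covariates. Their first theorem assumes $X\perp\!\!\!\perp Z\mid U$ and known causal risks within strata of $Z$. Their second assumes $(X,W)\perp\!\!\!\perp Z\mid U$ and needs no causal risks. Both use covariates with four categories.

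Here $U$ is only the pair of potential outcomes, so these assumptions are demanding. They generally fail if a physician reads $Z$ before choosing $X$. The second generally fails if $W$ and $Z$ share a cause other than the type.

### 1.2 Earlier Identification Conditions

The proxy approach has been carried to randomized experiments [12], noncompliance [7] and mediators [13]. Wu and Mao [16] assume that a study indicator is independent of one potential outcome given the other. Shahn and Madigan [10] replace the indicator by a covariate, and argue that the resulting independence will rarely hold exactly. Koch and Imai [8] characterize the support restrictions, such as monotonicity, that identify the joint distribution under unconfoundedness. Jiang and Ding [6] relax conditional independence in principal stratification through parametric models.

No-interaction assumptions are also familiar. They have been used for panel attrition [4] and, with an instrument, for the average effect on the treated [9]. Latent class analysis allows direct effects between indicators [2], and local identification of graphical models with one binary latent variable is studied in [14]. To our knowledge, these works do not identify the joint probabilities of potential outcomes under the conditions below.

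### 1.3 Contribution

For strictly positive distributions with a binary exposure and outcome, the results are as follows.

| | One covariate, with causal risks | Two covariates, without causal risks |
|---|---|---|
| Assumption in [11] | $X\perp\!\!\!\perp Z\mid U$ | $(X,W)\perp\!\!\!\perp Z\mid U$ |
| Assumption here | $X$–$Z$ odds ratios do not depend on $U$ | $(X,W)$–$Z$ odds ratios do not depend on $U$ |
| Suffices almost everywhere | 4 categories (Theorem 1) | $5\times5$ categories (Theorem 3) |
| Does not suffice | 3 categories (Theorem 2) | $4\times4$ categories (Theorem 4) |
| Fails almost everywhere, with any number of categories | adding a score interaction (Theorem 2) | any further hierarchical term (Theorem 4) |

Thus, compared with [11], dropping independence costs no additional category in the first case and one per covariate in the second.

## 2 Preliminary

Let $U=(Y_x)_x$ be the vector of potential outcomes, with $Y=Y_X$. Write $u(x)$ for the outcome of type $u$ under exposure $x$. When $X,Y\in\{0,1\}$, the values of $(Y_1,Y_0)$ are ordered as
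$$u_1=(1,1),\quad u_2=(1,0),\quad u_3=(0,1),\quad u_4=(0,0),$$
so that $\mathrm{PNS}=p(u_2)$. The covariates $Z$ and $W$ have $d$ and $\ell$ categories.

A *law* is a strictly positive distribution of $(U,X,Z)$ or $(U,X,W,Z)$. It determines PN, PS, PNS and the causal risks. We also use unnormalized positive arrays, since the total mass is determined by the observed margins. A quantity is *identifiable in a model at $p$* if it takes the same value at every law of the model that has the same available probabilities as $p$.

In a *hierarchical log-linear model*, $\log p$ is a sum of arbitrary functions of specified sets of variables. For example, $[UXW][UZ]$ means $p=a_u(x,w)b_u(z)$. "Almost every" refers to Lebesgue measure on the log-linear parameters. We repeatedly use the fact that a nonzero real-analytic function of these parameters vanishes only on a null set.

The symbols $\circ$ and $/$ denote entrywise products and quotients, and $\mathbf 1$ is a vector of ones.

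## 3 Identification

### 3.1 Case 1: One covariate that may affect the exposure

Let $X$ and $Y$ be binary. Put $t^x_z=(p(u_i,x,z))_{i=1}^4$ and $s=(1,-1,-1,1)^\top$. We consider the model
$$t^1_z=\lambda_z\,o\circ t^0_z,\qquad\text{that is,}\qquad \operatorname{logit}p(X=1\mid u_i,z)=\log o_i+\log\lambda_z, \tag{1}$$
with unknown positive $o_i$ and $\lambda_z$. The distribution of $(U,Z)$ is unrestricted. The independence model is the case of constant $\lambda_z$.

If the stratum-specific causal risks are known, then so is
$$p(Y_x=1,X=1-x,z)=p(Y_x=1\mid z)p(z)-p(X=x,Y=1,z).$$
The available information is therefore exactly each $t^x_z$ up to addition of a multiple of $s$. Equivalently, it consists of the vectors
$$v^x_z=t^x_{z1}\mathbf 1-s\circ t^x_z=(0,\ t^x_{z1}+t^x_{z2},\ t^x_{z1}+t^x_{z3},\ t^x_{z1}-t^x_{z4})^\top. \tag{2}$$

For $\xi\in\mathbb R^4$, define
$$L_z(\xi)=\big(\mathbf 1,\ v^1_z,\ \xi,\ \xi\circ v^0_z\big),\qquad \det L_z(\xi)=\sum_{i<j}q_{z,ij}\,\xi_i\xi_j .$$
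With $i'<j'$ the two remaining indices, Laplace expansion gives
$$q_{z,ij}=(-1)^{i+j+1}(v^0_{zj}-v^0_{zi})(v^1_{zj'}-v^1_{zi'}). \tag{3}$$
Let $Q=(q_{z,ij})$ be the resulting observable $d\times6$ matrix.

**Theorem 1** *The law of $(U,X,Z)$ is identifiable in model (1) under the following conditions.*

**Condition 1** *$p(x,y,z)$ and $p(Y_x=1\mid z)$ are available for all $x,y,z$.*

**Condition 2** *Equation (1) holds.*

**Condition 3** *$Q$ has rank 4, no three of $o_1,\dots,o_4$ are equal, and every $L_z(o)$ has rank 3.*

*If $d\ge4$, Condition 3 holds at almost every law of model (1). It also holds at almost every law with $X\perp\!\!\!\perp Z\mid U$.*

The proof is in Supplement A.1. Each stratum gives one linear equation in the six products $o_io_j$, and $\lambda_z$ only rescales that equation. The next theorem gives two limits to further improvement.

**Theorem 2** *Suppose that exactly the probabilities in Condition 1 are available.*

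*(i) If $d\le3$, PNS is not identifiable in model (1) on a nonempty open set of its laws.*

*(ii) Fix a nonconstant vector $\varphi\in\mathbb R^4$, and consider the model*
$$\operatorname{logit}p(X=1\mid u_i,z)=\log o_i+\log\lambda_z+h_z\varphi_i \tag{4}$$
*with unrestricted $h_z$. For every $d$, PNS is not identifiable in model (4) at almost every one of its laws.*

The proof is in Supplement A.2. Part (ii) applies, for example, when the coefficient of $Y_0$, or of the gain $Y_1-Y_0$, may vary with $Z$.

### 3.2 Case 2: Two dependent covariates without causal risks

Now let $X$ have $m\ge2$ values and $Y$ have $k\ge2$ values. There are $k^m$ types, and each observed pair $(x,y)$ is compatible with $r=k^{m-1}$ of them. Let $\mathcal M^*=[UXW][UZ][XWZ]$ be the model
$$p(u,x,w,z)=a_u(x,w)\,b_u(z)\,c(x,w,z). \tag{5}$$
It says that the odds ratios between $(X,W)$ and $Z$ are the same in every type. It leaves the distribution of $(X,W,Z)$ unrestricted. The model of [11] is $\mathcal M_0=[UXW][UZ]$, the case $c\equiv1$.

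Let $B=(b_u(z))$ be the $k^m\times d$ matrix. Restricting to the types with $u(x)=y$ gives an $\ell\times r$ matrix $A_{xy}=(a_u(x,w))$ and an $r\times d$ submatrix $B_{xy}$ of $B$. The observed tables are
$$p(x,y,\cdot,\cdot)=c(x,\cdot,\cdot)\circ(A_{xy}B_{xy}). \tag{6}$$
The unknown factor $c$ removes the low-rank structure available under $\mathcal M_0$. However, it cancels from the odds of two fixed outcome values, labelled 1 and 0:
$$R_x=\frac{p(x,1,\cdot,\cdot)}{p(x,0,\cdot,\cdot)}=\frac{A_{x1}B_{x1}}{A_{x0}B_{x0}}.$$

Let $I$ be a set of $2r$ categories of $W$. For real matrices $G,H$ with rows indexed by $I$ and $r$ columns, put
$$\Delta_{G,H}(\rho)=\det\big(G,\ \operatorname{diag}(\rho)H\big)=\sum_{S\subset I,\ |S|=r}\pm\det G_{I\setminus S}\,\det H_S\prod_{w\in S}\rho_w. \tag{7}$$
Set subscripts select rows, and the signs depend only on $I$ and $S$. Let $\mathcal D$ be the set of all polynomials of this form. Let $F_{xI}$ be the one with $G=(A_{x1})_I$ and $H=(A_{x0})_I$. It vanishes at the $d$ observed points $R_x(I,z)$.

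**Theorem 3** *Let $\ell\ge2r+1$ and $d>k^m$. The law of $(U,X,W,Z)$ is identifiable in $\mathcal M^*$ under the following conditions.*

**Condition 4** *$p(x,y,w,z)$ is available for all $x,y,w,z$.*

**Condition 5** *Equation (5) holds.*

**Condition 6** *(a) All maximal minors of $B$ and of each $A_{xy}$ are nonzero. (b) For every $x$ and $I$, each member of $\mathcal D$ that vanishes at all the points $R_x(I,z)$ is a scalar multiple of $F_{xI}$. (c) The gradient of $F_{xI}$ is nonzero at each of these points.*

*Condition 6 does not involve the factor $c$. It holds for almost every $(a,b)$ if $d\ge2r^2+1$. When $m=k=2$, it holds for almost every $(a,b)$ as soon as $\ell,d\ge5$.*

The proof is in Supplement A.3. In the binary case, (b) holds whenever each observable $d\times6$ matrix $\big(R_x(w,z)R_x(w',z)\big)_{z,\{w,w'\}\subset I}$ has rank 5.

Eliminating unknowns through a determinant such as (7) is the Grassmann tensor method of projective reconstruction [3, 5]. The uniqueness theorems there concern general projections. Ours have a block structure, and a competing law may be degenerate, so we give a direct proof.

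**Theorem 4** *Let $\ell,d\ge2$, and suppose that only $p(x,y,w,z)$ is available.*

*(i) Let $\mathcal M$ be a hierarchical log-linear model for $(U,X,W,Z)$ that contains $\mathcal M_0$ and is not contained in $\mathcal M^*$. At almost every law of $\mathcal M$, the distribution of $U$ is not identifiable in $\mathcal M$. When $m=k=2$, neither is PNS.*

*(ii) Let $m=k=2$ and $(2\ell-3)(d-3)<6$, which includes all $\ell,d\le4$. At almost every law of $\mathcal M^*$, PNS is not identifiable in $\mathcal M^*$.*

The proof is in Supplement A.4. Since Theorem 3 holds for every $c$, it applies to all models between $\mathcal M_0$ and $\mathcal M^*$. Together with Theorem 4(i), this gives a complete classification.

**Corollary 1** *Let $\ell\ge2r+1$ and $d\ge2r^2+1$, or let $m=k=2$ and $\ell,d\ge5$. A hierarchical log-linear model $\mathcal M\supseteq\mathcal M_0$ for $(U,X,W,Z)$ identifies the joint probabilities of potential outcomes at almost every one of its laws if and only if $\mathcal M\subseteq\mathcal M^*$.*

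## 4 Estimation

The proof of Theorem 1 gives a closed-form procedure.

1. Take four independent rows of $Q$. Compute a nonzero vector $\gamma=(\gamma_{ij})$ orthogonal to them and to $\mathbf 1$, and write $\gamma_{ji}=\gamma_{ij}$.
2. Recover $o$ up to scale from
$$\frac{o_i}{o_j}=\frac{\gamma_{ii'}-\gamma_{ij'}}{\gamma_{ji'}-\gamma_{jj'}},\qquad \{i,j,i',j'\}=\{1,2,3,4\}, \tag{8}$$
using pairs whose denominators are nonzero.
3. For each $z$, solve three independent equations of
$$v^1_z=t^1_{z1}\mathbf 1-(\lambda_zt^0_{z1})\,o+\lambda_z\,o\circ v^0_z \tag{9}$$
for the three coefficients. Then recover $t^0_z$ and $t^1_z$ from (2).

Fix choices of rows and pairs that are valid at the true law. The output is then a rational function of the available probabilities, with denominators that do not vanish at the truth. By the delta method, jointly root-$n$ asymptotically normal estimates of these probabilities give root-$n$ asymptotically normal estimates of PN, PS and PNS.

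## 5 Numerical Example

The following exact example is also used in the proofs of Theorems 1 and 2.

**Table 1:** Two unnormalized laws of model (1).

| | Law A: $t^0_z$ | Law A: $t^1_z$ | Law B: $t^0_z$ | Law B: $t^1_z$ |
|---|---|---|---|---|
| $z_1$ | (1, 3, 3, 1) | (1, 3, 6, 2) | (2, 2, 2, 2) | (1, 3, 6, 2) |
| $z_2$ | (2, 2, 2, 2) | (2, 2, 4, 4) | (3, 1, 1, 3) | (2, 2, 4, 4) |
| $z_3$ | (3, 5, 4, 2) | (3, 5, 8, 4) | (4, 4, 3, 3) | (2, 6, 9, 3) |

Law A has $o=(1,1,2,2)$ and $\lambda=(1,1,1)$. Law B has $o=(1,3,6,2)$ and $\lambda=(\frac12,\frac23,\frac12)$. Corresponding vectors differ by multiples of $s$, so the two laws have the same available probabilities. Their values of PNS are $20/74$ and $18/74$.

Now add to Law A a fourth stratum with $t^0=(1,2,1,3)$ and $t^1=(2,4,4,12)$. It has $\lambda=2$, so $X\perp\!\!\!\perp Z\mid U$ fails. Up to row scaling, with columns ordered $12,13,14,23,24,34$,
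$$Q=\begin{pmatrix}-8&5&0&0&7&-4\\-4&3&0&0&3&-2\\-96&63&3&1&77&-48\\-24&16&0&5&15&-12\end{pmatrix}.$$
This matrix has rank 4, and its kernel is spanned by $\mathbf 1$ and $(0,1,1,1,1,3)^\top$. Equation (8) gives $o\propto(1,1,2,2)$.

In every stratum, $\mathbf 1$, $o$ and $o\circ v^0_z$ are independent, because $o_1=o_2\ne o_3$ and $v^0_{z1}=0\ne v^0_{z2}$. Thus Condition 3 holds, and PNS is identified as $26/103$.

## 6 Discussion

The identification phenomenon found in [11] survives arbitrarily strong dependence among the exposure and the covariates, provided that its odds ratios do not vary with the type. Under Condition 3 or 6, the original independence assumptions become testable features of an identified law.

Homogeneous association is still an assumption about both potential outcomes jointly, and it need not survive merging covariate categories. Corollary 1 treats $U$ as one variable, so it does not classify models that restrict interactions separately for its components. The category counts in Theorem 3 are shown to be optimal only for binary $X$ and $Y$ with $\ell=d$. Efficient estimation, especially in Case 2, remains open.

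## References

[1] J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. *J. Res. Nat. Bur. Standards*, 69B:147–153, 1965.

[2] J. A. Hagenaars. Latent structure models with direct effects between indicators: Local dependence models. *Sociological Methods & Research*, 16:379–405, 1988.

[3] R. Hartley and F. Schaffalitzky. Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision*, 83:274–293, 2009.

[4] K. Hirano, G. W. Imbens, G. Ridder, and D. B. Rubin. Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69:1645–1659, 2001.

[5] A. Ito, M. Miura, and K. Ueda. Projective reconstruction in algebraic vision. arXiv:1710.06205, 2017.

[6] Z. Jiang and P. Ding. Identification of causal effects within principal strata using auxiliary variables. arXiv:2008.02703, 2020.

[7] Y. Kawakami, R. Shingaki, and M. Kuroki. Identification and estimation of the probabilities of potential outcome types using covariate information in studies with non-compliance. *AAAI*, 12234–12242, 2023.

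[8] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

[9] L. Liu, W. Miao, B. Sun, J. Robins, and E. Tchetgen Tchetgen. Identification and inference for marginal average treatment effect on the treated with an instrumental variable. *Statistica Sinica*, 30:1517–1541, 2020.

[10] Z. Shahn and D. Madigan. Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506, 2025.

[11] R. Shingaki and M. Kuroki. Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. *NeurIPS*, 2021.

[12] R. Shingaki and M. Kuroki. Probabilities of potential outcome types in experimental studies: Identification and estimation based on proxy covariate information. *AAAI*, 12287–12294, 2023.

[13] R. Shingaki and M. Kuroki. Identification and estimation of "causes of effects" using covariate-mediator information. *AISTATS*, 3574–3582, 2024.

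[14] E. Stanghellini and B. Vantaggi. Identification of discrete concentration graph models with one hidden binary variable. arXiv:1009.4279, 2010.

[15] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[16] P. Wu and X. Mao. The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470, 2025.

# Supplemental Material

## A Proofs of Theorems

Bars denote a competing law in the same model with the same available probabilities. Conditions 3 and 6 are not assumed for the competitor.

### A.1 Proof of Theorem 1

Substituting (2) into (1) gives (9), so $\det L_z(o)=0$. Likewise $\det L_z(\bar o)=0$. Also $\det L_z(\mathbf 1)=0$, since two columns coincide. Hence $\mathbf 1$, $(o_io_j)$ and $(\bar o_i\bar o_j)$ lie in $\ker Q$. This kernel has dimension 2 and $o$ is nonconstant, so there are constants $\alpha,\beta$ with
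$$\bar o_i\bar o_j=\alpha\,o_io_j+\beta\qquad(i\ne j).$$

Suppose $\alpha=0$. Then $\bar o$ is constant, so $v^1_z\propto v^0_z$ for every $z$. By (3), $q_{z,12}=q_{z,34}$, $q_{z,13}=q_{z,24}$ and $q_{z,14}=q_{z,23}$. This contradicts $\operatorname{rank}Q=4$.

Thus $\alpha\ne0$. For $\{i,j,i',j'\}=\{1,2,3,4\}$, subtraction gives
$$\bar o_i(\bar o_{i'}-\bar o_{j'})=\alpha\,o_i(o_{i'}-o_{j'}),$$
and the same holds with $j$ in place of $i$. Therefore $\bar o_i/\bar o_j=o_i/o_j$ whenever $o_{i'}\ne o_{j'}$. The same subtraction proves (8).

Since no three entries of $o$ are equal, the excluded pairs $\{i,j\}$ form a matching. The complete graph on four vertices stays connected after a matching is removed. Hence $\bar o\propto o$, and we may rescale so that $\bar o=o$.

By (9) and $\operatorname{rank}L_z(o)=3$, the vectors $\mathbf 1$, $o$ and $o\circ v^0_z$ are independent. So (9) determines $t^1_{z1}$, $\lambda_z>0$ and $t^0_{z1}$. Equation (2) then determines the law.

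For the last assertion, the ranks in Condition 3 cannot exceed 4 and 3 when $o$ is nonconstant. The condition is therefore a matter of certain polynomials being nonzero, and one example suffices. Section 5 supplies one for $d=4$, and repeating strata covers larger $d$. Changing its fourth $\lambda_z$ to 1 only rescales a row of $Q$ and a column of $L_z(o)$. This gives an example with $X\perp\!\!\!\perp Z\mid U$. ∎

### A.2 Proof of Theorem 2

**(i)** For $d=3$, the unnormalized model has dimension $12+3+3=18$, as does the space of available data. We show that the map between them has an injective differential at Law B.

A tangent vector in the kernel has the form $\dot t^0_z=\alpha_zs$, $\dot t^1_z=\beta_zs$. Differentiating (1) gives
$$\beta_z\,s/t^1_z-\alpha_z\,s/t^0_z=\eta+\mu_z\mathbf 1,$$
where $\eta$ and $\mu_z$ are the derivatives of $\log o$ and $\log\lambda_z$. At Law B, the vectors $\mathbf 1$, $s/t^0_z$ and $s/t^1_z$ are independent in each stratum. Their spans have the respective normal vectors
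$$(1,3,-3,-1),\qquad(1,1,-1,-1),\qquad(8,16,-15,-9).$$
These normals are independent, and $\eta$ is orthogonal to all three. Hence $\eta\propto\mathbf 1$, and then $\alpha_z=\beta_z=0$.

By the inverse function theorem, every law sufficiently near A shares its available probabilities with a law near B. By continuity, the two values of PNS differ.

For $d=1,2$, take a law near the first $d$ strata of A. Extend it to a three-stratum law near A, take its counterpart near B, and delete the added strata. The masses of $u_2$ are near 6 and 5 when $d=1$, and near 10 and 8 when $d=2$. The total masses agree, so PNS again differs.

**(ii)** Let $\pi$ be the projection onto the two-dimensional quotient $\mathbb R^4/\operatorname{span}(\mathbf 1,\varphi)$. Model (4) says exactly that $\pi\log(t^1_z/t^0_z)$ does not depend on $z$. Consider
$$(\alpha,\beta)\longmapsto\pi\log\frac{t^1_z+\beta s}{t^0_z+\alpha s}. \tag{10}$$
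Its derivative at zero has columns $-\pi(s/t^0_z)$ and $\pi(s/t^1_z)$. In a single stratum, $t^0_z$ and $t^1_z$ can be arbitrary positive vectors, so these columns can be independent. Repeat such a stratum $d$ times to obtain a law $p^\dagger$ of the model. Fix $\eta$ to be the value of $\pi(s/t^1_z)$ at $p^\dagger$.

At almost every law, (10) is locally invertible in every stratum. Choose $\alpha_z(\varepsilon),\beta_z(\varepsilon)$ to shift its value by $\varepsilon\eta$. For small $\varepsilon$, this gives a law of model (4) with unchanged available probabilities.

The derivative of PNS along this curve is $-\sum_z\{\alpha_z'(0)+\beta_z'(0)\}$, a rational function of the cell probabilities. At $p^\dagger$ we have $\alpha_z'(0)=0$ and $\beta_z'(0)=1$, so it equals $-d$. It is therefore nonzero almost everywhere. ∎

### A.3 Proof of Theorem 3

**Lemma 1** *Fix $x$, and put $N=A_{x1}B_{x1}$ and $D=A_{x0}B_{x0}$. Assume $\ell\ge2r+1$ and Condition 6. If $\bar N,\bar D$ are positive matrices of rank at most $r$ with $\bar N/\bar D=N/D$, then*
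$$\bar D(w,z)=f(w)g(z)D(w,z)$$
*for some positive functions $f,g$.*

*Proof.* Write $G=A_{x1}$, $H=A_{x0}$, $R=R_x$ and $F_I=F_{xI}$. Choose $\ell\times r$ matrices $\bar G,\bar H$ whose column spaces contain those of $\bar N,\bar D$. By positivity, none of their rows is zero.

*Step 1: the competitor is nondegenerate.* We use the matroid partition theorem [1] in the following form. If
$$\operatorname{rank}\bar G_{J'}+\operatorname{rank}\bar H_{J'}\ge|J'|\quad\text{for all }J'\subseteq J,$$
then $J$ is the disjoint union of a set indexing independent rows of $\bar G$ and a set indexing independent rows of $\bar H$.

Fix $I$ with $|I|=2r$. Take a minimal nonempty $J\subseteq I$ such that
$$\operatorname{rank}\bar G_J+\operatorname{rank}\bar H_J\le|J|.$$
Such a set exists because $I$ qualifies, and $|J|\ge2$ because no row is zero. Every nonempty proper subset $J'$ has rank sum at least $|J'|+1$. Taking $|J'|=|J|-1$ shows that the rank sum of $J$ equals $|J|$. The partition theorem therefore applies to $J$.

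Let $G',H'$ consist of column bases of $\bar G_J,\bar H_J$. The matrix $(G',\operatorname{diag}(\rho_J)H')$ is square, and the partition supplies a nonzero coefficient of its determinant. This determinant vanishes at each $R(J,z)$, because
$$0\ne\bar N(J,z)=\operatorname{diag}(R(J,z))\,\bar D(J,z).$$

Extend $G',H'$ by zero rows to $I$. Complete each to $r$ columns by distributing between them the $2r-|J|$ unit vectors indexed by $I\setminus J$. This produces a nonzero member of $\mathcal D$ that vanishes at every $R(I,z)$. By Condition 6(b), it is a multiple of $F_I$.

A variable indexed by $I\setminus J$ would occur either in all of its monomials or in none. But by Condition 6(a), every coefficient of $F_I$ in (7) is nonzero. Hence $J=I$, both ranks equal $r$, and
$$\Delta_{\bar G_I,\bar H_I}=\kappa_IF_I,\qquad\kappa_I\ne0. \tag{11}$$

*Step 2: the column spaces agree up to a common row scaling.* For $|S|=r$, put
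$$\sigma_S=\det\bar G_S/\det G_S,\qquad\tau_S=\det\bar H_S/\det H_S.$$
Comparing coefficients in (11) gives $\sigma_S\tau_T=\kappa_{S\cup T}\ne0$ for disjoint $S,T$. In particular, $\sigma_S/\tau_S=\sigma_T/\tau_T$ for such sets.

The disjointness graph on the $j$-subsets of a set of size at least $2j+1$ is connected, since two subsets that differ in one element have a common neighbour. Thus $\sigma_S/\tau_S$ is constant, and $\tau_S\tau_T$ depends only on $S\cup T$ for disjoint $S,T$.

Let $w\ne w'$, and let $S,T$ now be disjoint $(r-1)$-sets avoiding both. It follows that
$$\frac{\tau_{S\cup\{w\}}}{\tau_{S\cup\{w'\}}}=\frac{\tau_{T\cup\{w\}}}{\tau_{T\cup\{w'\}}}.$$
Since $\ell-2\ge2(r-1)+1$, connectedness shows that this ratio is a number $f_{ww'}$ independent of $S$. Choosing $S$ to avoid three given elements gives $f_{ww'}f_{w'w''}=f_{ww''}$. Hence $f_{ww'}=f(w)/f(w')$ for a nowhere-zero function $f$.

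For $r$-sets $S$, the ratio $\tau_S/\prod_{w\in S}f(w)$ is unchanged by exchanging one element, so it is constant. Thus $\bar H$ and $\operatorname{diag}(f)H$ have proportional nonzero maximal minors, and hence the same column space. The same holds for $\bar G$ and $\operatorname{diag}(f)G$.

*Step 3: each column is determined up to scale.* By Step 2, both $D(\cdot,z)$ and $\bar D(\cdot,z)/f$ lie in
$$\{v\in\operatorname{col}H:\ R(\cdot,z)\circ v\in\operatorname{col}G\}.$$
The dimension of this space is the nullity of $(G,\operatorname{diag}(R(\cdot,z))H)$. By Condition 6(c), that matrix has a nonzero minor of order $2r-1$. The space is therefore one-dimensional, and $\bar D(\cdot,z)=g(z)\,f\circ D(\cdot,z)$. Every product $f(w)g(z)$ is positive, so both functions can be taken positive. ∎

**Identification.** Apply Lemma 1 to $\bar A_{x1}\bar B_{x1}$ and $\bar A_{x0}\bar B_{x0}$. With (6), it gives $c/\bar c=f_x(w)g_x(z)$. Using (6) again, for every $y$,
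$$\bar A_{xy}\bar B_{xy}=\operatorname{diag}(f_x)\,A_{xy}B_{xy}\,\operatorname{diag}(g_x). \tag{12}$$
The right side has rank $r$, so
$$\operatorname{row}\bar B_{xy}=(\operatorname{row}B_{xy})\operatorname{diag}(g_x).$$
Summing these spaces over $y$ gives $\operatorname{row}\bar B=(\operatorname{row}B)\operatorname{diag}(g_x)$ for every $x$. Thus $\operatorname{row}B$ is invariant under each $\operatorname{diag}(g_x/g_{x'})$.

Suppose one of these diagonal matrices is not scalar. Its spectral projections are polynomials in it, so $\operatorname{row}B$ splits along a nonempty proper set $E$ of columns and its complement. By Condition 6(a),
$$k^m=\min(|E|,k^m)+\min(d-|E|,k^m).$$
The right side exceeds $k^m$ because $d>k^m$, a contradiction. After rescaling the $f_x$, we may therefore take $g_x=g$ for all $x$.

The rows of $B$ are independent, and $u$ is the only type compatible with every pair $(x,u(x))$. Hence
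$$\bar b_u/g\in\bigcap_x\operatorname{row}B_{x,u(x)}=\operatorname{span}(b_u).$$
Write $\bar b_u=\mu_u\,g\,b_u$. Equation (12) gives $\mu_u\bar a_u=f_xa_u$. Therefore $\bar a_u\bar b_u\bar c=a_ub_uc$, and the two laws coincide.

**Condition 6 holds almost everywhere.** Both stated bounds on $d$ imply $d>k^m$, since $k^m=kr\le r^2$. Part (a) fails only on a null set. Fix $a$ with all the required minors nonzero, and fix $x$ and $I$. Write $G=(A_{x1})_I$, $H=(A_{x0})_I$ and $F=F_{xI}$. Each point $R_x(I,z)$ has the form $G\beta/H\gamma$, where $\beta,\gamma\in\mathbb R^r_{>0}$ are disjoint sets of entries in column $z$ of $B$.

The polynomial $F$ is irreducible over $\mathbb C$. Indeed, it is homogeneous and has degree one in each variable. Nonconstant factors would therefore be homogeneous in disjoint sets of variables $J$ and $I\setminus J$. Since every coefficient in (7) is nonzero, $|S\cap J|$ would be the same for all $r$-sets $S$, which is impossible.

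Each partial derivative of $F$ is nonzero and has lower degree. So the points at which all partial derivatives are nonzero are dense in the complex hypersurface $\{F=0\}$. At such a point $\rho$, choose complex $(\beta,\gamma)\ne0$ with $G\beta=\operatorname{diag}(\rho)H\gamma$. If $(H\gamma)_w=0$, this equation would persist as $\rho_w$ varies, forcing $\partial F/\partial\rho_w=0$. Hence $\rho=G\beta/H\gamma$.

A polynomial that vanishes at $G\beta/H\gamma$ for a positive-measure set of real $(\beta,\gamma)$ vanishes there identically. It then vanishes on $\{F=0\}$ and is divisible by $F$. We have shown:

> (∗) A polynomial not divisible by $F$ is nonzero at $G\beta/H\gamma$ for almost every positive $(\beta,\gamma)$.

Applying (∗) to a partial derivative proves (c).

For (b), let $K_0$ be the complex Zariski closure of $\mathcal D$. A nonzero member of $\mathcal D$ is determined up to a scalar by two $r$-dimensional subspaces of a $2r$-dimensional space. So $K_0$ is a cone of dimension at most $2r^2+1$. Let $K_j$ consist of its members that vanish at the first $j$ points.

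Each irreducible component of $K_{j-1}$ not contained in the line $\mathbb CF$ contains a form not divisible by $F$. By (∗), almost every next point cuts each of these finitely many components properly. The largest dimension of a component not contained in $\mathbb CF$ thus drops at each step. Such components are nonzero cones and have dimension at least one, so none remains after $2r^2+1$ steps.

When $r=2$, start instead from the six-dimensional linear space of multilinear quadratic forms. By (∗), almost every new point lowers its dimension by one until only $\mathbb CF$ remains. Five points therefore suffice.

The exceptional sets are semialgebraic, hence measurable. Fubini's theorem and a finite union over $x$ and $I$ complete the proof. ∎

### A.4 Proof of Theorem 4

**(i)** The terms absent from $\mathcal M^*$ are $UXZ$, $UWZ$ and $UXWZ$. By hierarchy, $\mathcal M$ contains $UXZ$ or $UWZ$.

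*Suppose that $\mathcal M$ contains $UXZ$ but not $UWZ$.* Its laws have the form $a_u(x,w)b_u(x,z)c(x,w,z)$, with $a$ and $b$ unrestricted. Choose $x$ and distinct types $u,u'$ with $u(x)=u'(x)$. At this exposure only, replace
$$b_u\ \text{by}\ b_u+\varepsilon b_{u'},\qquad a_{u'}\ \text{by}\ a_{u'}-\varepsilon a_u.$$
For small $\varepsilon>0$, the law stays in $\mathcal M$. The sum $a_ub_u+a_{u'}b_{u'}$ is unchanged, so the observed distribution is unchanged. However, $p(u')$ strictly decreases. In the binary case, take $x=1$, $u=u_1$ and $u'=u_2$.

*Suppose that $\mathcal M$ contains $UWZ$.* Multiplying a law by any positive function $e_u(w,z)$ keeps it in $\mathcal M$. At a fixed $(w,z)$, preserving the observed probabilities imposes $mk$ linear equations on the $k^m$ numbers $e_u$. Unless $m=k=2$, we have $k^m>mk$. There is then a solution $e\ne\mathbf 1$ arbitrarily near $\mathbf 1$. Using it at one $(w,z)$ changes the distribution of $U$.

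Now let $m=k=2$. In addition to the factor $e$, multiply all cells with $(U,X)=(u_2,1)$ by $1+\varepsilon$. This also keeps the law in $\mathcal M$. At a fixed $(w,z)$, put
$$S_i=p(u_i,1,w,z),\qquad T_i=p(u_i,0,w,z),\qquad\kappa=\frac{S_1S_4T_2T_3}{S_2S_3T_1T_4}.$$
The four linear equations for $e$ are nonsingular at $\varepsilon=0$ exactly when $\kappa\ne1$. In that case they have a smooth solution with $e(0)=\mathbf 1$, whose derivative satisfies
$$S_1\dot e_1+S_2(\dot e_2+1)=S_3\dot e_3+S_4\dot e_4=T_1\dot e_1+T_3\dot e_3=T_2\dot e_2+T_4\dot e_4=0.$$
The last three equations give $S_1\dot e_1=-\kappa S_2\dot e_2$, so $\dot e_2=1/(\kappa-1)$. The derivative of PNS is therefore
$$\sum_{w,z}\{S_2(\dot e_2+1)+T_2\dot e_2\}=\sum_{w,z}\frac{\kappa S_2+T_2}{\kappa-1}.$$
There are laws in $\mathcal M_0$ with $\kappa>1$ at every $(w,z)$, and this rational function is positive at them. Hence it is defined and nonzero almost everywhere in $\mathcal M$.

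**(ii)** Parametrize $\mathcal M^*$ by the unrestricted margin $\nu=p(x,w,z)$ and the three functions
$$\theta_i=\log\frac{p(u_i\mid x,w,z)}{p(u_4\mid x,w,z)},\qquad i=1,2,3.$$
Each $\theta_i$ is an arbitrary function of $(x,w)$ plus an arbitrary function of $z$. Thus $\theta$ has dimension $3(2\ell+d-1)$.

The observed distribution consists of $\nu$ and
$$\Phi(\theta)=\big(p(Y=1\mid x,w,z)\big)\in\mathbb R^{2\ell d}.$$
The assumed inequality is equivalent to $2\ell d<3(2\ell+d-1)$. Hence the differential of $\Phi$ always has a nonzero kernel.

Put $\Psi_i(\theta)=(p(u_i\mid x,w,z))_{x,w,z}$. The map $(\Psi_1,\dots,\Psi_4)$ has an injective differential. So for some $i$, the generic rank of $(\Phi,\Psi_i)$ exceeds that of $\Phi$.

Exchanging the two labels of $Y_1$, or those of $Y_0$, preserves the model. It changes $\Phi$ only by replacing some coordinates $q$ with $1-q$. These exchanges act transitively on the four types, so the rank inequality holds for $i=2$.

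By the constant rank theorem, through almost every $\theta$ there is a curve on which $\Phi$ is constant and $\dot\Psi_2\ne0$. Since $\mathrm{PNS}=\langle\nu,\Psi_2\rangle$, its derivative along this curve is nonzero for almost every $\nu$. Fubini's theorem completes the proof. ∎
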